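# All or Nothing: A Dichotomy for Auditing with Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Random testing audits a model to accuracy $\epsilon$ with about $1/\epsilon$ queries. Explanations are supposed to do better, but this has been analyzed only one model class and one explanation method at a time. We prove a general law. For every class and every explanation method of finite VC dimension, the worst-case query complexity over data distributions is either $O(\log\frac1\epsilon)$ or $\Theta(\frac1\epsilon)$. In fact, an auditor that beats random testing by a sufficiently large constant factor at a single accuracy can be turned into one that beats it exponentially at all small accuracies. The law holds for exact, approximate and untruthful explanations, and one parameter determines the complexity up to factors polynomial in the dimension and in $\log\frac1\epsilon$. With finitely many possible answers, feature sensitivity has exactly three rates: $1$, $\log\frac1\epsilon$ and $\frac1\epsilon$. We also determine when an untruthful model owner can help at all, and classify the rates of active learning with membership queries for all VC classes.

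## 1 Introduction

A model under audit is usually confidential. The auditor sees predictions on inputs of its choice, and may also receive explanations such as counterfactuals, anchors or gradients. How much are these explanations worth?

Yadav, Moshkovitz and Chaudhuri [1] made this a question about query complexity. For auditing feature sensitivity, they showed that one counterfactual suffices for a linear classifier and that decision paths give a bound linear in the size of a tree. Their anchor-based auditor gains nothing from worst-case anchors. They left open other classes, other explanations and other properties, and singled out approximate or incorrect explanations as a major direction.

We address these directions together, at the level of rates. One might expect a spectrum of outcomes, with weak explanations saving a logarithmic factor and stronger ones reaching $1/\sqrt\epsilon$ or $\log^2\frac1\epsilon$. No such spectrum exists. An audit is either exponentially faster than random testing or within a constant factor of it.

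Gaps of this kind are known in active learning when queries concern a few points of the sample [2, 3]. Their proofs count the sample points that a query touches. That argument is unavailable here, because an auditor may query any input and one explanation may bear on every point of the data. We instead give a black-box transformation of an arbitrary randomized auditor.

Our contributions are the following.

- We prove the dichotomy for detecting feature sensitivity, for estimating scores such as demographic parity, and for learning the model (Theorem 1). We give nearly matching bounds at every accuracy (Theorem 2).
- For finitely many answers, we prove a second gap and give a combinatorial test for fast auditing (Theorem 3).
- We classify the rates of active learning with membership queries (Corollary 4).
- We characterize the classes for which some explanation method helps when the model owner may lie (Theorem 5).

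## 2 Preliminaries

A data scientist (DS) holds a classifier $h:\mathcal X\to\{-1,1\}$ from a known class $\mathcal H$. A *query* $u$ names a point $x\in\mathcal X$ and may carry a further request. An *answer* consists of a label and an explanation.

An explanation method specifies a nonempty set $A_h(u)$ of *admissible* answers, all carrying the label $h(x)$. An *answer rule* for $h$ is a map $a$ with $a(u)\in A_h(u)$ for all $u$. For each $h$, a nonempty set of rules is designated *honest*. This covers three kinds of DS.

- **Truthful.** Each $A_h(u)$ has one element. This is the setting of [1], and it includes labels without explanations.
- **Approximate.** $A_h(u)$ contains all explanations of an agreed quality, for example all counterfactuals within twice the optimal distance. Every rule is honest.
- **Untruthful.** Every explanation is admissible, so only the label is binding. The honest rule follows the agreed method.

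A *transcript* is a list of query–answer pairs. It *refutes* $g\in\mathcal H$ if some answer in it is inadmissible for $g$.

An audit concerns a distribution $D$ on *items*. Each item $z$ has a bit $b_h(z)$, and the score of $h$ is $s_D(h)=\Pr_{z\sim D}[b_h(z)=1]$. For feature sensitivity, an item is a pair of inputs differing only in the feature of interest, and its bit is $1$ if their labels differ. For acceptance rates, an item is a point, and its bit is $1$ if it is accepted. In both cases two queries reveal the bit. A *pool* is a finite set of items.

We consider three tasks, specified by their correct outputs.

- **Detect.** Output `No` if $s_D(h)=0$ and `Yes` if $s_D(h)>\epsilon$. Otherwise both are correct.
- **Estimate.** Output a number within $\epsilon$ of $s_D(h)$.
- **Learn.** Output a function that differs from $b_h$ on $D$-mass at most $\epsilon$.

**Definition 1 (Auditor).** An $\epsilon$-auditor draws unlabeled items from $D$ for free, queries the DS, and returns an output or `Reject`. For every $D$ and $h$:

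1. under every honest rule, it returns a correct output with probability at least $2/3$;
2. under every answer rule, it returns a correct output or `Reject` with probability at least $2/3$.

The query complexity $T(\epsilon)$ is the least worst-case number of queries of an $\epsilon$-auditor.

Throughout, $\epsilon\le1/2$, logarithms are binary, and auditors use discrete randomness. We make the usual measurability assumptions when sampling from $D$. All lower bounds use finitely supported $D$ and hold even if the auditor is told $D$.

**Definition 2 (Dimension).** Form the binary matrix with rows $h$ and columns $(u,y)$ whose entry is $1$ when $y\notin A_h(u)$. The dimension $v$ is the maximum of $1$, the VC dimension of $\mathcal H$, and the VC dimensions of the rows and of the columns of this matrix.

The row dimension is finite exactly when the column dimension is [4]. Hence, for labels alone and for an untruthful DS, $v$ is finite for every VC class, whatever the explanation method.

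The dimension is also finite whenever labels and admissibility are defined by first-order formulas over the reals with $+,\times,<,\exp$ [5, 6]. This includes trees and forests of bounded size, and ReLU or sigmoid networks of fixed architecture. The explanations may be exact or approximate counterfactuals, perfect-precision anchors, decision paths, gradients, or Shapley values with a fixed finite background set.

A transcript *resolves* an item if all hypotheses that it does not refute give the item the same bit. The true model is never refuted, so resolved bits are always right.

**Definition 3 (Inference cost).** The inference cost $\kappa$ is the least $k\ge1$ with the following property. For every finitely supported $D$ there is a randomized $k$-query strategy that, for every $h$ and every honest rule, resolves at least half of the mass of $D$ with probability at least $1/2$. For Detect, resolving some item in the support to $1$ also counts as success. If there is no such $k$, then $\kappa=\infty$.

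Estimate and Learn have the same inference cost.

## 3 Auditing Feature Sensitivity

Random testing solves Detect with $O(1/\epsilon)$ queries. Our main theorem says what any improvement on it must look like. We state it for all three tasks, since the proof is the same.

**Theorem 1 (Dichotomy).** *Let $v<\infty$ and fix one of the three tasks.*

*(a) If $\kappa<\infty$, then $T(\epsilon)=O(\kappa\log\frac v\epsilon)$.*

*(b) If $T(\frac1{3n})\le\frac n{128v}$ for a single integer $n\ge128v$, then $\kappa=O(n^2\log n)$.*

*Consequently, as $\epsilon\to0$, we have $T(\epsilon)=O(\log\frac1\epsilon)$ if $\kappa$ is finite, and $T(\epsilon)=\Theta(\frac1\epsilon)$ otherwise.*

The constants in (a) and (b) are absolute. Failure probability $\delta$ costs an additional $O(\kappa\log\frac1\delta)$ queries. For a truthful or approximate DS, the Detect auditor can be made never to accuse a model of score zero, as [1] requires.

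The construction behind (b) is short. Run the given auditor on many small random samples, discard its verdicts, and keep its transcripts. Then query some random items directly. Although the given auditor may err and may certify nothing, these answers are likely to determine half of all the data with certainty.

To see why, attach to each unresolved item a surviving hypothesis that is wrong on it. Each of these survived many runs, so one more run is unlikely to refute it. Yet the auditor is correct, so a run on a fresh sample must refute a constant fraction of the hypotheses attached to that sample. It would therefore have to single out the sample from the population. A transcript much shorter than $n/v$ cannot single out $n$ random items.

A different choice of parameters shows that $\kappa$ controls the complexity at each fixed accuracy.

**Theorem 2.** *Let $v<\infty$ and $m=\min\{\kappa,1/\epsilon\}$. For each of the three tasks, with absolute constants,*
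$$\Omega\!\left(\frac{m}{v^2\log^2(2m)}\right)\;\le\;T(\epsilon)+1\;\le\;O\!\left(\min\left\{\kappa\log\frac v\epsilon,\ \frac v\epsilon\right\}\right).$$

Both theorems are proved in §A.1–A.3.

### 3.1 Finitely Many Answers

Suppose the DS is truthful and each query has at most $L$ possible answers, where $L\ge2$. Examples are labels alone, the most important feature, or the signs of a gradient.

Say that the problem *has cuttings* if there is a constant $k$ with the following property. For every pool there is a fixed set of $k$ queries whose answers, for every $h$, resolve at least half of the pool. For Detect, they may instead resolve some item of the pool to $1$. This condition involves neither adaptivity nor randomness. The name comes from the corresponding notion for hyperplane arrangements [7].

**Theorem 3 (Trichotomy).** *In this setting, let $v<\infty$.*

*(a) For each task, $\kappa<\infty$ if and only if the problem has cuttings.*

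*(b) For Detect, $T(\epsilon)$ is $O(1)$, $\Theta(\log\frac1\epsilon)$ or $\Theta(\frac1\epsilon)$.*

The proof is in §A.4. All three rates occur with labels alone (§A.6).

### 3.2 Linear Classifiers, Decision Trees and Networks

Table 1 places some standard cases. Homogeneous linear classifiers are on the fast side without any explanations. Trees are on the fast side with truthful decision paths. Counterfactuals, which are so effective for linear classifiers, save only a constant factor already for trees with six leaves and for ReLU networks of constant size. The entries are justified in §A.6.

**Table 1.** Query complexity of detecting feature sensitivity in a fixed dimension $d\ge3$.

| Class | Explanation | DS | $T(\epsilon)$ |
|---|---|---|---|
| Homogeneous linear | None | Truthful | $\Theta(\log\frac1\epsilon)$ |
| Homogeneous linear | Counterfactual | Truthful | $O(1)$ [1] |
| Homogeneous linear | Certifying examples (§5) | Untruthful | $O(1)$ |
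| Bounded-size trees | Decision path | Truthful | $O(1)$ [1] |
| Small trees, small ReLU networks | Counterfactual | Truthful | $\Theta(\frac1\epsilon)$ |
| Small trees, small ReLU networks | Any | Untruthful | $\Theta(\frac1\epsilon)$ |

## 4 Connections with Active Learning

Take the items to be points and give no explanations. Learn is then active learning with membership queries [8]: the learner has free unlabeled data and may request the label of any point.

If queries must come from the data, the star number decides whether exponential savings are possible [2]. Synthesized queries change the answer. Halfspaces have infinite star number, yet can be learned with $O(\log\frac1\epsilon)$ membership queries [9, 10]. Our results give the answer for every VC class.

**Corollary 4.** *Let $\mathcal H$ have finite VC dimension. The worst-case number of membership queries needed to learn it to error $\epsilon$ is*

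- *$O(1)$, if $\mathcal H$ is finite;*
- *$\Theta(\log\frac1\epsilon)$, if $\mathcal H$ is infinite and has cuttings;*
- *$\Theta(\frac1\epsilon)$, if $\mathcal H$ does not have cuttings.*

The proof is in §A.4. Since a query may carry any request, Theorem 1 also applies to comparison, derivative and region queries whenever $v$ is finite.

The gap can be used as a proof technique in both directions. Any $o(1/\epsilon)$ algorithm implies a logarithmic one. Any superlogarithmic lower bound implies a lower bound of $\Omega(1/\epsilon)$.

## 5 Discussion

**Untruthful Data Scientist.** Suppose labels are binding but explanations may be fabricated. Theorem 1 applies to each explanation method separately. We can also decide whether any useful method exists.

Let $b_h$ vanish on a pool $P$. A set of points $C\subseteq\mathcal X$ *certifies* $P$ for $h$ if $b_g$ vanishes on $P$ for every $g\in\mathcal H$ that agrees with $h$ on $C$. Let $c(\mathcal H)$ be the supremum, over all such $h$ and $P$, of the size of the smallest certifying set.

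**Theorem 5.** *Let $\mathcal H$ have finite VC dimension, and consider Detect with an untruthful DS.*

*(a) If $c(\mathcal H)<\infty$, some explanation method gives $T(\epsilon)\le c(\mathcal H)+3$ for every $\epsilon$.*

*(b) If $c(\mathcal H)=\infty$, every explanation method gives $T(\epsilon)=\Theta(1/\epsilon)$.*

The method in (a) explains by examples, which the auditor then checks. So if any untrusted explanation improves the rate, examples make it constant. Part (b) applies even if the explanation purports to be the entire model. The proof is in §A.5.

**Privacy.** Take the items to be points. Demographic parity is a difference of two acceptance rates. When the two group distributions are arbitrary, estimating it is equivalent to Estimate up to constant factors, since one group may be a point mass.

Estimate and Learn share the same $\kappa$, so Theorem 2 gives
$$T_{\mathrm{Learn}}(\epsilon)\le \operatorname{poly}\!\left(v,\log\tfrac1\epsilon\right)\cdot\bigl(T_{\mathrm{Estimate}}(\epsilon)+1\bigr).$$
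By Theorem 1, an interface that supports parity audits with $o(1/\epsilon)$ queries also lets its user copy the model to error $\epsilon$ with $O(\log\frac1\epsilon)$ queries.

**The Assumptions.** The worst case over $D$ and the finiteness of $v$ are both necessary. Without either one, the rate $\Theta(1/\sqrt\epsilon)$ occurs. The threshold $n/(128v)$ in Theorem 1(b) is optimal up to the constant. Examples are in §A.6.

## 6 Related Work

Our protocol and the Detect task follow [1], except that we take the worst case over the distribution of pairs. Yan and Zhang [11] study the query complexity of estimating demographic parity from labels under a given distribution.

**Active Learning.** The closest results are the characterization by the star number of Hanneke and Yang [2], and the inference dimension of Kane, Lovett, Moran and Zhang [3] for comparison queries. Both concern queries on points of the sample. Repeatedly inferring a constant fraction of a pool, as we do in Theorem 1(a), is the method of [3, 10]. It builds on the reliable learning of Rivest and Sloan [12]. Our main new step is the converse, Theorem 1(b).

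Point location gives logarithmic rates for halfspaces [9, 10]. Wang and Dughmi [13] study exponential learnability with synthesized queries, and Kontonis, Ma and Tzamos [14] study region queries of bounded VC dimension. We know of no earlier gap theorem for arbitrary VC classes with synthesized queries, even without explanations.

**Untrusted Explanations.** Bhattacharjee and von Luxburg [15] prove lower bounds for checking local explanations from random samples. Goldwasser, Rothblum, Shafer and Yehudayoff [16] verify accuracy with an untrusted prover. Our certifying sets are a variant of teaching sets [17]. Milli, Schmidt, Dragan and Hardt [18] show that gradient explanations speed up model extraction.

**Techniques.** Lemma 2 is a form of the double-sampling argument [19]. Lemma 3 is the standard coupling behind randomized certificate complexity [20]. The combination of minimax and sampling in Theorem 5 is familiar from sample compression [21].

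## 7 Conclusions and Future Work

For VC classes and explanation methods of finite dimension, auditing is either exponentially faster than random testing or no faster beyond a constant. The inference cost decides which, for truthful, approximate and untruthful explanations alike.

Our bounds count queries. Running the general auditor requires deciding which items a transcript resolves, and this may be computationally hard. The query bounds also assume that an honest DS follows a fixed rule rather than adapting to earlier queries, although resolved bits are right in either case. Open problems include efficient versions, the optimal dependence on $v$ in Theorem 2, and a classification of the rates for a fixed natural distribution.

## A Appendix

### A.1 Three Lemmas

The *traces* of a set family on a set of points are its intersections with that set. By Sauer's lemma, the rows of the matrix in Definition 2 show at most $(m+1)^v$ patterns on any $m$ columns. The same holds with rows and columns exchanged.

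For $S=(z_1,\dots,z_n)$, write $D_S$ for the empirical distribution and $S(B)=|\{j:z_j\in B\}|$.

We use the **net theorem** [22]. Suppose a family of events has at most $\Pi(m)$ traces on any $m$ points. Then $K\ge8/\eta$ independent samples hit every event of probability greater than $\eta$, except with probability at most $2\Pi(2K)2^{-\eta K/2}$.

**Lemma 1.** *Let $\tau$ be a discrete random transcript of length at most $q$. For some $K=O(\frac v\eta\log\frac{2vq}\eta)$, take $K$ independent copies of $\tau$. With probability at least $0.9$, every $g$ refuted by none of the copies satisfies $\Pr[\tau\text{ refutes }g]\le\eta$.*

*Proof.* Any $m$ transcripts involve at most $mq$ columns. Hence the events $\{\tau\text{ refutes }g\}$, for $g\in\mathcal H$, have at most $(mq+1)^v$ traces on them. Apply the net theorem. ∎

**Lemma 2.** *Let $\mathcal B$ be a family of subsets of a finite set, with at most $(m+1)^w$ traces on any $m$ points. Let $\lambda\ge4$ be an integer, let $r>0$, and let $S\sim D^n$. Except with probability at most $2(\lambda n+1)^w(4/\lambda)^r$,*
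$$S(B)\le r+2\lambda n\,D(B)\qquad\text{for all }B\in\mathcal B.$$

*Proof.* Draw an independent sample $S'$ of size $(\lambda-1)n$. If $B$ violates the inequality for $S$, then Markov's inequality gives $S'(B)\le2\lambda nD(B)<S(B)$ with probability at least $1/2$. So the failure probability is at most twice the probability that some $B$ has $S(B)>r$ and $S(B)\ge S'(B)$.

Condition on the combined sample up to order. Then $S$ occupies a uniformly random set of $n$ among its $\lambda n$ positions. Fix a trace that occupies $k$ positions. The event requires at least $t=\lceil\max\{r,k/2\}\rceil$ of them to lie in $S$. This has probability at most
$$\binom kt\lambda^{-t}\le 2^k\lambda^{-t}\le(4/\lambda)^t\le(4/\lambda)^r.$$
Sum over the at most $(\lambda n+1)^w$ traces. ∎

**Lemma 3.** *Let $S=(z_1,\dots,z_n)$, and let $b_g$ and $b_h$ differ at exactly one position of $S$. For Detect, assume also that $b_h$ vanishes on $S$. Run a $\frac1{3n}$-auditor on $D_S$ against an honest rule $a$ for $h$. Then its transcript refutes $g$ with probability at least $1/3$.*

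*Proof.* No output is correct for both $h$ and $g$. For Detect, their scores are $0$ and $1/n$. For Estimate, their scores differ by $1/n$. For Learn, their bits differ on mass $1/n$. In each case $1/n$ is more than twice the accuracy.

Define an answer rule $a'$ for $g$ by setting $a'(u)=a(u)$ whenever $a(u)\in A_g(u)$, and choosing any admissible answer otherwise. An output correct for $h$ has probability at least $2/3$ under $a$, and at most $1/3$ under $a'$. With the same randomness, the two runs coincide unless the run under $a$ refutes $g$. ∎

### A.2 From a Weak Auditor to Certain Inference

**Lemma 4.** *Suppose there is a $\frac1{3n}$-auditor with at most $q\ge1$ queries, and an integer $\lambda\ge8$ satisfies*
$$(\lambda/4)^{n/32}\ge64(\lambda n+1)^{vq}.\tag{1}$$
*Then $\kappa=O\bigl(\lambda vq\log(\lambda vq)+vn\log(2vn)\bigr)$.*

*Proof.* Pad the auditor so that it makes exactly $q$ queries. Fix a finitely supported $D$. A *run* draws $S\sim D^n$ and simulates the auditor on $D_S$ with fresh randomness, forwarding its queries to the DS. Put
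$$\eta_1=\frac1{128\lambda},\qquad\eta_2=\frac1{16n}.$$
Let $K_1$ be given by Lemma 1 for length $q$ and $\eta_1$. Let $K_2\ge3/\eta_2$ be given by Lemma 1 for length $2$ and $\eta_2$.

> **Algorithm 1: Inference on $D$**
>
> 1. Perform $K_1$ independent runs, ignoring their outputs.
> 2. Draw $K_2$ items from $D$ and query their points.

This makes at most $qK_1+2K_2$ queries, which is within the stated bound.

Fix $h$ and an honest rule. Because the rule is fixed, the transcripts of the runs are independent and identically distributed. Let $V$ be the set of hypotheses not refuted during Algorithm 1. It contains $h$. With probability at least $1/2$, all of the following hold.

- **(i)** Every $g\in V$ is refuted by a fresh run with probability at most $\eta_1$.
- **(ii)** Every $g\in V$ has $\Pr_D[b_g\ne b_h]\le\eta_2$.
- **(iii)** If $s_D(h)>\eta_2$, then Step 2 finds an item with bit $1$.

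Indeed, (i) and (ii) each fail with probability at most $0.1$ by Lemma 1. For (ii), note that querying an item on which $b_g\ne b_h$ refutes $g$. Statement (iii) fails with probability at most $e^{-3}$.

We show that (i)–(iii) imply success in the sense of Definition 3. For Detect, by (iii) we may assume $s_D(h)\le\eta_2$. Let $U$ be the set of unresolved items in the support of $D$, and suppose for a contradiction that $D(U)>1/2$.

For each $z\in U$, fix $g_z\in V$ with $b_{g_z}(z)\ne b_h(z)$. For a transcript $\tau$, let
$$B_\tau=\{z\in U:\tau\text{ refutes }g_z\}.$$
With these choices fixed, consider a fresh run with sample $S=(z_1,\dots,z_n)$ and transcript $\tau$. We bound $\mathbb E\,S(B_\tau)$ in two ways.

*Lower bound.* Fix a position $j$. Consider the event that $z_j\in U$, that $b_{g_{z_j}}$ agrees with $b_h$ at every other position, and, for Detect, that $b_h$ vanishes on $S$. By (ii) and independence of the positions, its probability is at least
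$$\tfrac12-n\eta_2-n\eta_2=\tfrac38.$$
For each $S$ in this event, Lemma 3 shows that $z_j\in B_\tau$ with probability at least $1/3$. Summing over $j$ gives
$$\mathbb E\,S(B_\tau)\ge n/8.\tag{2}$$

*Upper bound.* Each $B_\tau$ is a union of $q$ sets of the form $\{z\in U:(u,y)\text{ refutes }g_z\}$. Any $m$ items involve at most $m$ hypotheses $g_z$, so sets of this form have at most $(m+1)^v$ traces on them. Hence the family of all $B_\tau$ has at most $(m+1)^{vq}$ traces.

Apply Lemma 2 with $w=vq$ and $r=n/32$. By (1), except with probability $1/32$,
$$S(B_\tau)\le\frac n{32}+2\lambda n\,D(B_\tau).$$
This holds simultaneously for all transcripts of length $q$, so the dependence of $\tau$ on $S$ does not matter. By (i),
$$\mathbb E\,D(B_\tau)=\sum_{z\in U}D(z)\Pr[\tau\text{ refutes }g_z]\le\eta_1.$$
Since $S(B_\tau)\le n$ always,
$$\mathbb E\,S(B_\tau)\le\frac n{32}+2\lambda n\eta_1+\frac n{32}=\frac{5n}{64}.$$
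This contradicts (2). ∎

### A.3 The General Auditor and the Dichotomy

*Proof of Theorem 1(a).* The following auditor has failure probability at most $\delta$.

> **Algorithm 2: General auditor**
>
> 1. Draw a pool $P$ from $N=O\bigl((v\log\frac1\epsilon+\log\frac1\delta)/\epsilon\bigr)$ samples of $D$.
> 2. For at most $R=\lceil8(\log N+1+\ln\frac3\delta)\rceil$ rounds, run the strategy of Definition 3 on the uniform distribution over the unresolved items of $P$. Stop once all items are resolved. For Detect, also stop once an item of $P$ is resolved to $1$.
> 3. If neither stopping condition was reached, return `Reject`.
> 4. For Detect, return `Yes` if an item of $P$ is resolved to $1$, and `No` otherwise.
> 5. For the other tasks, choose any unrefuted $g$. For Learn, return $b_g$. For Estimate, estimate $s_D(g)$ to within $\epsilon/2$ from unlabeled samples.

Under an honest rule, each round succeeds with probability at least $1/2$, conditionally on the past. A success halves the number of unresolved items or stops the loop, so $\lfloor\log N\rfloor+1$ successes suffice. By Hoeffding's inequality, the probability of `Reject` is at most $e^{-R/8}\le\delta/3$.

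Under any answer rule, resolved bits are right. Thus Detect never returns `Yes` when $s_D(h)=0$. When $s_D(h)>\epsilon$, it returns `No` with probability at most $(1-\epsilon)^N\le\delta/3$.

The functions $b_g$ have VC dimension $O(v)$, because $m$ items involve at most $2m$ points. By the net theorem, except with probability $\delta/3$, every $b_g$ that agrees with $b_h$ on $P$ is within $\epsilon/2$ of it. Allowing a further $\delta/3$ for the final estimate proves correctness for Learn and Estimate.

The number of queries is at most $\kappa R=O(\kappa(\log\frac v\epsilon+\log\frac1\delta))$. If every rule is honest, we may replace `Reject` by `No` in Detect. The auditor then returns `No` with probability one on every model of score zero. ∎

*Proof of Theorem 1(b) and the dichotomy.* Take $q=\lfloor n/(128v)\rfloor\ge1$ and $\lambda=8n$. Since $n/32\ge4vq$ and $n\ge128$,
$$(2n)^{n/32}\ge(16n^4)^{vq}\ge64(8n^2+1)^{vq}.$$
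So (1) holds, and Lemma 4 gives $\kappa=O(n^2\log n)$.

If $\kappa=\infty$, it follows that $T(\frac1{3n})>\frac n{128v}$ for every $n\ge128v$. Since $T$ is nonincreasing, $T(\epsilon)=\Omega(\frac1{v\epsilon})$ for small $\epsilon$.

In the other direction, $T(\epsilon)=O(v/\epsilon)$ always holds. For Detect, use random testing. For Learn, use the fact that $O(v/\epsilon)$ random labeled examples suffice at constant confidence [23]. For Estimate, learn to error $\epsilon/2$ and then use unlabeled samples. ∎

*Proof of Theorem 2.* Both upper bounds were proved above.

For the lower bound, take $\lambda=8$. For $n\ge2$ we have $\log(8n+1)\le5\log n$, so (1) holds whenever $n\ge352\,vq\log n$. If a $\frac1{3n}$-auditor with such a $q$ exists, Lemma 4 gives $\kappa\le Cvn\log n$ for an absolute constant $C\ge2$.

Let $n=\lfloor m/(2Cv\log(2m))\rfloor$ and $q=T(\epsilon)+1$. If $n<2$, the claimed bound follows from $q\ge1$. Otherwise $\epsilon\le\frac1{3n}$ and $Cvn\log n<\kappa$. Hence $n<352\,vq\log n$, which gives $q=\Omega(m/(v^2\log^2(2m)))$. ∎

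### A.4 Finitely Many Answers

In this section, a deterministic $q$-query strategy is a tree of depth $q$ and branching at most $L$. It contains fewer than $L^q$ queries.

*Proof of Theorem 3(a).* Given cuttings, use them in Step 2 of Algorithm 2. This gives $T(\epsilon)=O(\log\frac1\epsilon)$, so $\kappa<\infty$ by Theorem 1.

Conversely, let $\kappa<\infty$. By Theorem 1(a), there are $n$ and $q$ satisfying the hypotheses of Lemma 4 with $\lambda=8$. Let $D$ be uniform on a given pool. The randomness of Algorithm 1 selects $K_1$ trees and $K_2$ items. We show that for larger $K_1,K_2$, still independent of $D$, one selection satisfies (i)–(iii) for all $h$ at once.

For a truthful DS, the transcript of $h$ refutes $g$ exactly when $h$ and $g$ follow different paths in the tree. On $m$ trees, these events are determined by the answers of $h$ and $g$ to at most $mL^q$ queries. As $(h,g)$ varies, they therefore have at most $(mL^{q+1}+1)^{2v}$ traces.

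Likewise, the families $\{z:b_h(z)\ne b_g(z)\}$ and $\{z:b_h(z)=1\}$ each have at most $(2m+1)^{2v}$ traces on $m$ items. Applying the net theorem to these three families gives the required selection.

Take all queries in the selected trees, together with the points of the selected items. There are at most $K_1L^q+2K_2$ of them. The proof of Lemma 4 derived success from (i)–(iii) alone, so these queries form a cutting. ∎

*Proof of Theorem 3(b).* We show that if $q=T(\frac1{3n})$ satisfies $L^q\le\sqrt n$ for one sufficiently large $n$, depending only on $v$ and $L$, then $T$ is bounded. If this never happens, then $T(\epsilon)=\Omega(\log\frac1\epsilon)$, and Theorem 1 completes the proof.

Let $\mathcal T$ be the set of functions $t:\mathcal H\to\{0,1\}$ computed by trees of depth $q$, where $1$ means `Yes`. On $n$ hypotheses, the branching at a node is determined by at most $L$ columns of the matrix. So the number of traces of $\mathcal T$ is at most
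$$\Pi=\bigl(2(n+1)^{vL}\bigr)^{L^q}.$$
The standard symmetrization bound gives, for independent $g_1,\dots,g_n$ from any finitely supported distribution $\pi$,
$$\mathbb E\sup_{t\in\mathcal T}\Bigl|\frac1n\sum_jt(g_j)-\pi(t)\Bigr|\le2\sqrt{\frac{2\ln(2\Pi)}n}\le\frac16.\tag{3}$$
The last inequality holds for large $n$ because $L^q\le\sqrt n$.

Fix any pool $P$. Let $\mathcal H_0$ consist of the hypotheses whose bits vanish on $P$, and let $\mathcal H_1$ be the rest. We may assume that both are nonempty, since otherwise no queries are needed.

**Claim.** For any finitely additive probability measures $\pi_0$ and $\pi_1$, defined on all subsets of $\mathcal H_0$ and $\mathcal H_1$ respectively, some $t\in\mathcal T$ has $\pi_1(t)-\pi_0(t)\ge1/6$.

To prove this, assign to each $g\in\mathcal H_1$ an item $z(g)\in P$ with $b_g(z(g))=1$. Let $\mu$ be the law of $z(g)$ under $\pi_1$. For $z$ in its support, let $\pi^z$ be $\pi_1$ conditioned on $z(g)=z$.

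Take any $S=(z_1,\dots,z_n)$ from the support of $\mu$. On $D_S$, the auditor says `Yes` with probability at most $1/3$ on $\mathcal H_0$, and at least $2/3$ on every $g$ with $z(g)$ in $S$. Its acceptance probability is a countable mixture of members of $\mathcal T$, and this series converges uniformly on $\mathcal H$. So some $t_S\in\mathcal T$ satisfies
$$\frac1n\sum_j\pi^{z_j}(t_S)-\pi_0(t_S)\ge\frac13.\tag{4}$$

There are finitely many $S$. The functions $t_S$ and the map $z(\cdot)$ therefore generate a finite algebra on $\mathcal H_1$, on which $\pi_1$ agrees with a finitely supported distribution. Draw $g_1,\dots,g_n$ from that distribution, and put $S=(z(g_1),\dots,z(g_n))$. Given $S$, the mean of $t_S(g_j)$ is $\pi^{z_j}(t_S)$. Now (3) and (4) give
$$\mathbb E\bigl[\pi_1(t_S)-\pi_0(t_S)\bigr]\ge\tfrac16,$$
which proves the claim.

The pairs $(\pi_0,\pi_1)$ form a convex, weak-* compact set. The payoff $\pi_1(f)-\pi_0(f)$ is affine and continuous in this pair, and also in $f\in\operatorname{conv}(\mathcal T)$ under the supremum norm. By the minimax theorem [24], some finite mixture $f$ of trees satisfies
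$$\inf_{\mathcal H_1}f-\sup_{\mathcal H_0}f\ge\tfrac17.$$
A constant number of trees drawn from this mixture estimate $f(h)$ to within $1/20$ with probability $0.9$. This distinguishes $\mathcal H_0$ from $\mathcal H_1$ with $O(q)$ queries, whatever the size of $P$.

Finally, draw $P$ from $\lceil3/\epsilon\rceil$ samples of $D$. If $s_D(h)=0$, then $h\in\mathcal H_0$ almost surely. If $s_D(h)>\epsilon$, then $h\in\mathcal H_1$ except with probability $e^{-3}$. Thus $T(\epsilon)=O(q)$ for every $\epsilon$. ∎

*Proof of Corollary 4.* A finite class is identified by at most $|\mathcal H|-1$ queries.

An infinite class contains, for every $n$, some $n+1$ functions that are pairwise distinct on a set of at most $n$ points. Under the uniform distribution on that set, an output is within $\frac1{3n}$ of at most one of them. With its randomness fixed, a $q$-query learner has at most $2^q$ outputs. Hence $2^q\ge\frac23(n+1)$, and $T(\epsilon)=\Omega(\log\frac1\epsilon)$. Theorems 1 and 3(a) give the rest. ∎

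### A.5 Untruthful Data Scientist

*Proof of Theorem 5.* (a) The auditor draws a pool $P$ from $\lceil3/\epsilon\rceil$ samples and sends it as the request of one query. The honest explanation is an item of $P$ with bit $1$ if there is one, and a smallest certifying set otherwise.

The auditor queries the named points, rejecting if there are more than $\max\{2,c(\mathcal H)\}$. It returns `Yes` if their labels resolve an item of $P$ to $1$, `No` if they resolve all of $P$ to $0$, and `Reject` otherwise. An honest DS is never rejected. A wrong output requires that $s_D(h)>\epsilon$ while $b_h$ vanishes on $P$, which has probability at most $e^{-3}$.

(b) Here $v<\infty$ for every explanation method. By Theorem 1, it suffices to show that $\kappa<\infty$ implies $c(\mathcal H)<\infty$.

Fix $h$ and a pool $P$ on which $b_h$ vanishes. Only labels can refute a hypothesis, and no item of $P$ can be resolved to $1$. So for every distribution on $P$, the labels of some $\kappa$ points resolve at least half of its mass. By the finite minimax theorem, there is a finitely supported random set $C$ of at most $\kappa$ points that resolves each item of $P$ with probability at least $1/2$.

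If $b_g(z)=1$ for some $z\in P$, then the labels of $C$ refute $g$ whenever they resolve $z$. This happens with probability at least $1/2$. By Lemma 1 with $\eta=1/3$, some $O(v\log(2v\kappa))$ draws of $C$ refute all such $g$. Their union certifies $P$. Hence $c(\mathcal H)=O(v\kappa\log(2v\kappa))$. ∎

### A.6 Examples

**A constant rate from labels.** Let $h_\theta(x)$ be positive exactly when $x_1\ge\theta$ and $x_2=1$, where $x_2\in\{0,1\}$ is the feature of interest. A pool contains a responsive pair exactly when its pair with the largest $x_1$ is responsive. One query decides this.

**Linear classifiers.** Point location labels any $N$ points under a homogeneous linear classifier with $O_d(\log N)$ label queries [9, 10]. Thus $T(\epsilon)=O(\log\frac1\epsilon)$ without explanations. Theorem 5 then gives the constant rate with an untruthful DS.

For the lower bound without explanations, take weights $(1,-\theta,\frac12)$ and the pairs $\{(j,1,0),(j,1,1)\}$ for $1\le j\le n$. As $\theta$ runs through the $2n$ values $j+\frac14$ and $j+\frac34$ in increasing order, the score alternates between $1/n$ and $0$. Every label is monotone in $\theta$, so a deterministic $q$-query auditor splits these values into at most $2^q$ intervals. It is right on a fraction at most $\frac12+\frac{2^q}{4n}$ of them. Hence $T(\frac1{3n})=\Omega(\log n)$.

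The two constant rates attributed to [1] hold under every $D$. A counterfactual at a point off the boundary reveals the weight direction. For a tree, querying a pool point outside the known leaves reveals a new leaf.

**Trees and ReLU networks.** On $\mathbb R^3$, with feature of interest $x_3$, let $h_0$ be positive exactly when $|x_2|\ge\frac14$. For $j\ge1$, let $h_j$ be positive exactly when
$$\max\Bigl\{|x_2|-\tfrac14,\ \min\bigl\{\tfrac18-|x_1-j|,\ x_3-\tfrac12\bigr\}\Bigr\}\ge0.$$
Each is computed by a tree with at most six leaves, and by a ReLU network of fixed size. The pair $z_j=\{(j,0,0),(j,0,1)\}$ is responsive for $h_j$ only.

A counterfactual is a nearest point in the closure of the opposite class. Ties are broken using only $x$ and the set of nearest points. If $|x_1-j|\ge\frac12$, then $h_j$ and $h_0$ give the same answer at $x$:

- For a negative $x$, the positive region of $h_0$ is within distance $\frac14$, while the added region is at distance at least $\frac38$.
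- For a positive $x$, the nearest point under both models is its projection onto the slab $|x_2|\le\frac14$.

So an answer of $h_0$ refutes at most one $h_j$. Lemma 3 with $S=(z_1,\dots,z_n)$ gives $T(\frac1{3n})\ge n/3$. The same bound holds for labels alone, and the same family shows that $c(\mathcal H)=\infty$.

The remaining examples use disjoint pairs $z_1,z_2,\dots$ and models $i=0,1,2,\dots$. Model $i\ge1$ accepts one point of $z_i$ and nothing else. Model $0$ accepts nothing. This class has VC dimension one.

**A fixed distribution.** Let $D(z_j)$ be proportional to $j^{-2}$. There are $\Theta(1/\sqrt\epsilon)$ items of mass greater than $\epsilon$, and querying them suffices. Each label of model $0$ refutes at most one model, so the coupling in Lemma 3 gives a matching lower bound.

**The threshold.** Let a request be a set $J$ of at most $r$ positive indices, and let the explanation say whether $i\in J$. Every column of the matrix has at most $r+1$ ones or at most $r+1$ zeros, and $v=\Theta(r)$. Testing a pool in blocks gives $T(\frac1{3n})=O(1+n/r)$. An answer of model $0$ refutes at most $r+1$ models, so $\kappa=\infty$. Thus the threshold in Theorem 1(b) cannot be raised beyond $O(n/v)$.

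**Infinite dimension.** Give each model a hidden sequence $\omega$ of integers. A request consists of a sequence $w$ of some length $k\ge0$ and a set $J$ of at most $k$ positive indices. If $w$ is a prefix of $\omega$, the explanation gives $\omega_{k+1}$ and says whether $i\in J$. Otherwise it is empty. Then $O(\sqrt N)$ queries test a pool of size $N$.

For the lower bound, take $i=0$ and draw the entries of $\omega$ independently and uniformly from a sufficiently large range. With probability at least $0.9$, none of $q$ queries guesses an unrevealed entry in a valid prefix. In that case the transcript refutes at most $q^2$ of the models $(j,\omega)$. Lemma 3 gives $n/3\le q^2+n/10$. Hence $T(\epsilon)=\Theta(1/\sqrt\epsilon)$.
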